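# The minimal learning period for calibrating a sampling scheme in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal density of a continuous time process can be estimated at a point from $n$ closely spaced observations. The admissible step depends on a coefficient $\gamma$ of local dependence. Blanke (2006) proposed to calibrate this step during a learning period, and left open what can be guaranteed afterwards. We consider stationary, geometrically mixing processes whose density on $\mathbb R^d$ has known smoothness $r$. We prove lower bounds on the step that a learning period of given length can certify for an independent future experiment. An explicit procedure attains them up to constants, unless the learning period is very short or already as long as the whole task requires. When no bound on $\gamma$ is available, we also show that the usual almost sure rate can be reached in the time associated with known $\gamma$ if and only if $r\ge d/\max(1,\gamma)$.

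*Key words:* continuous time, density estimation, sampling scheme, learning period, lower bound, two-stage procedure.

*MSC:* 62G07, 62L12, 62M09.

## 1 Introduction

An experiment that records a process at $n$ instants separated by a step $\delta$ lasts $n\delta$, so a small step saves time. How small it may be depends on local dependence. Suppose that the marginal density $f$ on $\mathbb R^d$ has smoothness $r$, and that the density of $(X_0,X_u)$ is $O(u^{-\gamma})$ as $u\to0$. For a bandwidth $h$, set

$$
\delta^*(\gamma)=\begin{cases}h^d&\text{if }\gamma<1,\\ h^d\ln(1/h)&\text{if }\gamma=1,\\ h^{d/\gamma}&\text{if }\gamma>1.\end{cases}\tag{1.1}
$$

With $h\asymp(\ln n/n)^{1/(2r+d)}$, Blanke (2006) shows that the kernel estimator keeps the almost sure pointwise rate $h^r$ for steps down to $\delta^*(\gamma)$, provided $r>d/\max(1,\gamma)$. Otherwise she uses a larger step, equal to $h^r$ up to logarithms. Since $\gamma$ is often unknown, she proposes to tune the recording device during a learning period, so that later experiments can be shorter. Her procedure includes a run with fixed step, so this period has length of order at least $n$. Its validity once learning is over is left open. We ask what any procedure can achieve: after watching the process for a time $L$, what is the smallest step that can safely be prescribed?

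The role of local dependence goes back to Castellana and Leadbetter (1986). Minimax rates indexed by $\gamma$ are given by Blanke and Bosq (2000), and the steps (1.1) come from Bosq (1997) and Blanke and Pumo (2003). Amorino and Gloter (2022) obtain matching bounds for discretely observed scalar diffusions. In these works the step is chosen in advance. We know of no lower bound for the learning period.

Choosing the size of an experiment from a pilot sample is the idea of Stein (1945). Rare large values are the classical obstacle (Bahadur and Savage, 1956), which Hickernell et al. (2013) remove by a kurtosis bound. The closest results to ours concern independent variables in $[0,1]$ with unknown variance $v$: estimating their mean within $e$ takes about $v/e^2+1/e$ observations (Dagum et al., 2000; Narayanan et al., 2024). See Cousins et al. (2020) for Markov chains. Our bound on the total time is an analogue of this formula. The trade-off between learning period and step rests on a further effect. A large mass carried by rare long stays near the point cannot remain hidden, because a smooth density forces it either to spread in space or to leave a visible deficit among the ordinary visits.

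Section 2 gives the lower bounds, and Section 3 a procedure that attains them. With no prior bound on $\gamma$ and a fixed error probability, the shortest learning period that certifies a step of order $\delta^*$ has order $h^{-d}/(\delta^*\vee h^r)$, where $h\asymp n^{-1/(2r+d)}$. In Section 4 we drop all uniformity requirements and construct a single process on which a procedure that stops too early fails almost surely. It follows that the threshold $d/\max(1,\gamma)$, which arises in Blanke's paper from an exponential inequality, is the exact boundary for adaptation at no cost in time. Proofs are collected in Section 5.

## 2 Lower bounds for a given learning period

### 2.1 Assumptions and notation

We estimate $f(0)$. Fix $r>0$, $M>0$ and a bounded, nonincreasing, integrable function $\pi\ge0$ on $[1,\infty)$. Let $r^-$ be the largest integer smaller than $r$. The norm $\|f\|_r$ is the sum of the sup norms of the derivatives of order at most $r^-$ and of the $(r-r^-)$-Hölder seminorms of those of order $r^-$. We write $\alpha_X$ for the strong mixing coefficient.

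**Assumption 2.1 (A2.1)** The $\mathbb R^d$-valued process $\{X_t,t\in\mathbb R\}$ is measurable and strictly stationary, and $(X_0,X_u)$ has a density $f_u$ for each $u>0$. Moreover:

(i) the marginal density satisfies $\|f\|_r\le M$;

(ii) $\alpha_X(u)\le Me^{-u/M}$ for $u>1$;

(iii) $\|f_u-f\otimes f\|_\infty\le\pi(u)$ for $u>1$;

(iv) $\|f_u\|_\infty\le Mu^{-\gamma}$ for $0<u\le1$.

This is a global, strictly stationary form of the assumptions of Blanke (2006). Let $\mathcal P(\gamma,M)$ be the class of such laws, condition (iv) being omitted when $\gamma=\infty$. These classes increase with $\gamma$. The statistician knows $r$ and an upper bound $\bar\gamma\in(1,\infty]$ for $\gamma$. The value $\bar\gamma=\infty$, with $1/\bar\gamma=0$, means that no bound is available.

Let $\varepsilon\in[n^{-2},2^{-8}]$ be the tolerated error probability, and put

$$
\ell=\ln(1/\varepsilon),\qquad h=(\ell/n)^{1/(2r+d)}.
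$$

A *calibration with learning period $L$* computes a step $\hat\delta\ge0$ from $(X_t)_{0\le t\le L}$. An independent copy $X'$ is then run on $[0,n\hat\delta]$, and an estimator $\hat f$ is computed from the records. Both stages may be randomized. The calibration is *$A$-valid* if

$$
P\big(|\hat f-f(0)|>Ah^r\big)\le\varepsilon\qquad\text{for all }P\in\mathcal P(\bar\gamma,M).
$$

In the lower bounds, $\hat f$ may use both paths in full. They therefore cover every sampling scheme of duration $n\hat\delta$.

With $\delta^*=\delta^*(\gamma)$, set

$$
\sigma^2=\frac{\delta^*}{h^d},\qquad T^*=n\delta^*,\qquad \beta=r+d+\frac{r-d}{\bar\gamma},\qquad L_0=\ell h^{-\beta},
$$

and $D(m)=h^{d/\bar\gamma}(m\wedge1)^{1-1/\bar\gamma}$. Note that

$$
T^*=\ell\sigma^2h^{-2r},\qquad L_0=nD(h^r).\tag{2.1}
$$

The optimal step will be

$$
\Delta(L)=\begin{cases}\delta^*\vee D\big(\sigma(\ell/L)^{1/2}\big)\vee D\big((\ell/L)^{r/\beta}\big)&\text{if }L<L_0,\\ \delta^*&\text{if }L\ge L_0.\end{cases}\tag{2.2}
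$$

Constants $c,C,C_1,n_0$ never depend on $n$, $\varepsilon$, $L$, or the particular process in the class.

### 2.2 Main results

The first bound holds at every process in the class with constant $M/2$, however weak its dependence.

**Theorem 2.1** *Let $r\le d$ and $A>0$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $\ell\le L\le cL_0$, every $A$-valid calibration satisfies*

$$
P\Big(\hat\delta>c\,D\big((\ell/L)^{r/\beta}\big)\Big)\ge\frac12\qquad\text{for every }P\in\mathcal P(\bar\gamma,M/2).
$$

*In particular, whatever $L$ is, $P(L+n\hat\delta>cL_0)\ge1/2$ for every such $P$.*

The second bound is a worst-case statement over the processes with coefficient $\gamma$, and gives the whole curve (2.2).

**Theorem 2.2** *Let $0<\gamma<\bar\gamma$ and $A>0$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, some $P_0\in\mathcal P(\gamma,M)$ has the following property. If $\ell\le L\le c(T^*\vee L_0)$, every $A$-valid calibration satisfies*

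$$
P_0\big(\hat\delta>c\,\Delta(L)\big)\ge\frac12 .
$$

Longer learning periods are of little interest, since by Theorem 3.1 a total time of order $T^*\vee L_0$ suffices for both stages.

The terms of (2.2) can be read as follows. If long stays within distance $h$ of the origin contribute an amount $m$ to $f(0)$, the step must be of order $D(m)$. Such stays can escape notice in two ways. They may replace ordinary visits, whose frequency is only known within $\sigma(\ell/L)^{1/2}$. Or they may belong to a wider smooth bump, of height $(\ell/L)^{r/\beta}$, that is never seen during learning. At $L=L_0$ this height falls to the tolerance $h^r$, and unseen stays stop mattering.

### 2.3 Examples

Here $\varepsilon$ is fixed and constant factors are ignored. For suitable $M$ and $\pi$, the stationary Ornstein–Uhlenbeck process in $\mathbb R^d$ belongs to $\mathcal P(d/2,M/2)$.

**Example 1** Let $d=1$, $\gamma=1/2$, $r=2$ and $\bar\gamma=\infty$. Then $T^*=n^{4/5}$ and $\Delta(L)=n^{-1/5}\vee L^{-1/2}$. The step $\delta^*$ is reached at $L=n^{2/5}$, much sooner than the duration of one future experiment.

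**Example 2** Let $d=3$, $\gamma=3/2$, $r=1$ and $\bar\gamma=\infty$. Then $T^*=n^{3/5}$, $L_0=n^{4/5}$, and all regimes occur.

| $L$ | up to $n^{1/5}$ | $n^{1/5}$ to $n^{2/5}$ | $n^{2/5}$ to $n^{4/5}$ | from $n^{4/5}$ |
|---|---|---|---|---|
| $\Delta(L)$ | $1$ | $n^{1/10}L^{-1/2}$ | $L^{-1/4}$ | $n^{-2/5}$ |

Near $L_0$, multiplying the learning period by a constant divides the step by $n^{1/5}$. By Theorem 2.1, a valid calibration spends a total time $n^{4/5}$ even on the Ornstein–Uhlenbeck process. With the prior bound $\bar\gamma=d$ suggested by Blanke, this becomes $n^{2/3}$, which still exceeds $T^*$.

## 3 Adaptive procedure: $r$ known but $\gamma$ unknown

Let $K$ be a bounded kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,r^-$. Write $K_\varrho=\varrho^{-d}K(\cdot/\varrho)$ and $\chi_\varrho=\varrho^{-d}\mathbf 1_{\{\|\cdot\|\le\varrho\}}$. Let $k$ be the smallest odd integer with $k\ge\log_2(4/\varepsilon)$, and set

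$$
N=\lfloor L/2k\rfloor,\qquad n'=\lfloor n/2k\rfloor,\qquad \rho=h\vee(\ell/L)^{1/\beta}.
$$

For $i=1,\dots,N$, define

$$
Y_i=\int_{i-1}^i\chi_h(X_t)\,dt,\qquad Y_i'=\int_{i-1}^i\chi_{2\rho}(X_t)\,dt,\qquad G_i=\int_{i-1}^i(K_\rho*\chi_h)(X_t)\,dt .
$$

With bars denoting averages over $i$, let

$$
\hat s^2=1+\overline{Y^2}+\overline{Y'^2},\qquad \hat m=\rho^r+\frac{\hat s}{\sqrt N}+|\bar G-\bar Y|,\qquad \hat\delta_1=h^d\hat s^2+D(\hat m)\mathbf 1_{\{L<L_0\}} .
$$

The statistic $\bar G$ predicts the mean of $\bar Y$ from a wider neighbourhood. Thus $\hat m$ measures the mass that the observed visits leave unexplained. Let $\hat\delta_j$ be the same statistic as $\hat\delta_1$, computed on $[2(j-1)N,(2j-1)N]$. The selected step is

$$
\hat\delta=\operatorname{median}(\hat\delta_1,\dots,\hat\delta_k).
$$

The future experiment consists of $k$ equidistant runs. Draw $U_1,\dots,U_k$ independently and uniformly on $[1/2,1]$, and set

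$$
\hat f_j(\delta)=\frac1{n'}\sum_{i=0}^{n'-1}K_h\big(X'_{(2(j-1)n'+iU_j)\delta}\big),\qquad \hat f=\operatorname{median}\big(\hat f_1(\hat\delta),\dots,\hat f_k(\hat\delta)\big).
$$

This uses fewer than $n$ observations, all in $[0,n\hat\delta]$. The factors $U_j$ prevent resonance between the process and the grid. Random meshes go back to Bakhvalov (1961), and the use of medians to Nemirovsky and Yudin (1983).

The main point is that any step accepted with non-negligible probability is safe.

**Proposition 3.1** *There are $C,C_1,n_0$ such that the following holds for $n\ge n_0$, $L\ge C_1\ell^2$ and $P\in\mathcal P(\bar\gamma,M)$. If a number $\delta$ satisfies $P(\hat\delta_1\le\delta)\ge1/16$, then $E|\hat f_1(\delta)-f(0)|\le Ch^r$.*

**Theorem 3.1** *There are $A,C_1,n_0$ such that the above calibration is $A$-valid for $n\ge n_0$ and $L\ge C_1\ell^2$. For each $\gamma<\bar\gamma$ there is $C$ such that, for these $n$ and $L$,*

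$$
P\big(\hat\delta\le C\Delta(L)\big)\ge1-\varepsilon\qquad\text{for all }P\in\mathcal P(\gamma,M).
$$

Hence $\Delta(L)$ is the optimal order for $C_1\ell^2\le L\le c(T^*\vee L_0)$, with no logarithmic gap.

**Corollary 3.1** *Let $\bar\gamma=\infty$, $\gamma<\infty$ and $L^*=\ell h^{-d}/(\delta^*\vee h^r)$.*

*(a) For $L\ge L^*$ and $n\ge n_0$, the valid calibration of Theorem 3.1 satisfies $P(\hat\delta\le C\delta^*)\ge1-\varepsilon$ on $\mathcal P(\gamma,M)$.*

*(b) Let $A$ be fixed and $L/L^*\to0$. There are $P_n\in\mathcal P(\gamma,M)$ and $b_n\to\infty$ such that, for large $n$, every $A$-valid calibration satisfies $P_n(\hat\delta>b_n\delta^*)\ge1/2$.*

**Remarks**

- For $\bar\gamma=\infty$, $r\ge d/\max(1,\gamma)$ and $\ell\le L\le L^*$, one has $\Delta(L)=1\wedge\delta^*(L^*/L)^{1/2}$. The usual confidence bound for a variance, based only on $Y_i\le h^{-d}$, contains a term $\ell h^{-2d}/L$ and leads to the step $\delta^*L^*/L$. The square root is the gain from smoothness.
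- The procedure does not use $M$ or $\pi$. Unlike Blanke's, it uses $r$, and it reads the learning path continuously. We do not treat unknown $r$.

## 4 Almost sure convergence and total time of observation

The results of Blanke (2006) hold for each fixed process, whereas validity is a uniform requirement. We now show that the obstruction does not come from uniformity. Let $\mathcal Q(\gamma)$ be the union of the classes $\mathcal P(\gamma,M)$ over all $M$ and $\pi$.

A *rule* is a possibly randomized pair $(S_n,\hat f_n)$ such that the event $\{S_n\le t\}$, and $\hat f_n$ on this event, depend on $X$ and $X'$ only through their restrictions to $[0,t]$. Calibrations are rules with $S_n=L+n\hat\delta$. So are all sequential procedures on a single path.

**Theorem 4.1** *Let $r<d$ and $\max(1,\gamma)<\bar\gamma<\infty$. Let $h_n\to0$ and $t_n=o(h_n^{-\beta})$. Suppose that a sequence of rules satisfies, for each $P\in\mathcal Q(\gamma)$,*

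$$
P(S_n\le t_n)\to1\qquad\text{and}\qquad \hat f_n-f(0)=O_P(h_n^r).
$$

*Then there is a process in $\mathcal Q(\bar\gamma)$ for which*

$$
\limsup_{n\to\infty}h_n^{-r}|\hat f_n-f(0)|=\infty\quad\text{a.s.}
$$

**Corollary 4.1** *Fix $r>0$ and $\gamma<\infty$, and let $h=h_n=(\ln n/n)^{1/(2r+d)}$. A sequence of rules with both properties below exists if and only if $r\ge d/\max(1,\gamma)$:*

*(a) $\hat f_n-f(0)=O(h_n^r)$ a.s., for every process in $\bigcup_{\gamma'<\infty}\mathcal Q(\gamma')$;*

*(b) $S_n=O(n\delta^*(\gamma))$ a.s., for every process in $\mathcal Q(\gamma)$.*

**Remarks**

- Superposing perturbations along a sparse subsequence is a classical route to individual lower bounds; see Devroye (1983). Here each finite superposition keeps the coefficient $\gamma$, and only the limit requires $\bar\gamma$.
- The perturbed processes in Sections 2 and 4 have discontinuous paths, as the assumptions allow. The lower bounds make no claim about procedures that are only required to work in a smaller model, such as diffusions.

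## 5 Proofs

### 5.1 Processes with bursts

Fix a compactly supported, radially nonincreasing $C^\infty$ density $\phi$ with $\phi(0)=1$, and write $\phi_\varrho=\varrho^{-d}\phi(\cdot/\varrho)$. For $\varrho\le1$ we have $\|\phi(\cdot/\varrho)\|_r\le C\varrho^{-r}$.

**Lemma 5.1** *Let $g$ be a bounded density and $\gamma,\eta>0$. There is a stationary measurable process $V$ with marginal density $g$ such that $\alpha_V(u)=0$ for $u\ge1$, and whose bivariate densities satisfy $\|g_u\|_\infty\le\|g\|_\infty^2+\eta u^{-\gamma}$ for $u\le1$.*

*Proof.* Let $p=1\wedge2\gamma$. By Pólya's criterion, $(1-|u|^p)_+$ is the covariance of a real, continuous, centred Gaussian process. Let $W$ be this process reduced modulo 1. The density of $W_0$ is bounded below on $[0,1)$.

For $u\le1$, the Gaussian value at time $u$ has conditional variance at least $u^p$ given the value at time $0$. So the conditional density of $W_u$ is at most $Cu^{-p/2}$. The law of $(W_0,W_u)$ is therefore at most $Cu^{-p/2}$ times the product of its marginals.

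Choose a Borel map $\Phi$ such that $\Phi(W_0)$ has density $g$, and put $V_t=\Phi(W_{t/\theta})$ with $\theta\le1$. Then $g_u=g\otimes g$ for $u\ge\theta$, and $g_u\le C(\theta/u)^{p/2}g\otimes g$ for $u<\theta$. Take $\theta$ small. ∎

Let $\Gamma$ be a random finite union of subintervals of $[0,1]$, with $\tau=E|\Gamma|>0$, and set $\omega(u)=E|\Gamma\cap(\Gamma-u)|/\tau$. For $a\ge0$, take a Poisson process $(s_i)$ of intensity $a/\tau$ and independent copies $\Gamma_i$ of $\Gamma$, and let $B=\bigcup_i(s_i+\Gamma_i)$. *Adding the bursts $(g,\Gamma,a)$* to $X$ means forming

$$
X_t^+=V_t\ \text{ for }t\in B,\qquad X_t^+=X_t\ \text{ for }t\notin B,
$$

where $V$ is given by Lemma 5.1 and $X,V,B$ are independent.

**Lemma 5.2** *This operation preserves stationarity, measurability and A2.1(ii)–(iii). Moreover,*

$$
f^+=e^{-a}f+(1-e^{-a})g,\tag{5.1}
$$

$$
\|f_u^+\|_\infty\le\|f_u\|_\infty+2a\|g\|_\infty\|f\|_\infty+\big(a^2+a\,\omega(u)\big)\|g\|_\infty^2+\eta u^{-\gamma}\qquad(u\le1).\tag{5.2}
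$$

*Proof.* The number of sets $s_i+\Gamma_i$ covering a given time is Poisson with mean $a$, which gives (5.1). The times $0$ and $u$ are covered by a common set with probability at most $a\omega(u)$, and by two distinct sets with probability at most $a^2$. Conditioning on $B$ gives (5.2).

For $u>1$, the restrictions of $(B,V)$ to $(-\infty,0]$ and $[u,\infty)$ are independent. Conditioning on them yields $\alpha_{X^+}(u)\le\alpha_X(u)$ and $f_u^+-f^+\otimes f^+=e^{-2a}(f_u-f\otimes f)$. ∎

For $\Gamma=[0,\tau]$ and $\bar\gamma<\infty$ we have $\omega(u)\le(\tau/u)^{\bar\gamma}$. So the constant in A2.1(iv), for the exponent $\bar\gamma$, increases by at most a multiple of

$$
a\|g\|_\infty+a\|g\|_\infty^2\tau^{\bar\gamma}+\eta,\tag{5.3}
$$

provided $\|f\|_\infty$ and $a\|g\|_\infty$ stay bounded and $\gamma\le\bar\gamma$. For $\bar\gamma=\infty$ there is nothing to check.

On $[0,T]$, the process $X^+$ uses only the Poisson points in $[-1,T]$. The Kullback–Leibler divergence of intensity $\lambda$ from intensity $\lambda'$ is, per unit length, $\lambda\ln(\lambda/\lambda')-\lambda+\lambda'\le(\lambda-\lambda')^2/\lambda'$. Hence the divergence on $[0,T]$ of the law with parameter $a$ from the law with parameter $a'$ is at most

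$$
(T+1)\frac{(a-a')^2}{a'\tau}.\tag{5.4}
$$

These bounds add up over successive layers of bursts.

### 5.2 Reduction to three processes

Let $\kappa\le1/4$ be a small constant, not depending on $A$, and choose $R\ge1$ with $A\le\kappa R^r/5$. Replacing $h$ by $Rh$ changes $\delta^*,\sigma,D,T^*,L_0$ by bounded factors. In the constructions of Sections 5.3 and 5.4 we therefore write $h$ for $Rh$. The tolerance is then at most $\kappa h^r/5$, and

$$
c_0n=\ell h^{-2r-d},\qquad\text{where }c_0=R^{-2r-d}.
$$

In these constructions the constants $C$ do not depend on $\kappa$ or $R$. We use Lemma 5.1 with $\eta=\kappa$, and with exponent $1$ in Section 5.3.

We shall build a law $P_1$ whose last layer of bursts has density $\phi_h$. The law $P_2$ is always obtained by increasing the parameter $a$ of that layer by $\kappa h^{r+d}$. Writing $f^{(j)}$ for the marginal density under $P_j$, (5.1) gives, for large $n$,

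$$
f^{(2)}(0)-f^{(1)}(0)\ge\kappa h^r/2,\qquad\|f^{(2)}\|_r\le\|f^{(1)}\|_r+C\kappa.\tag{5.5}
$$

Let $P^T$ denote the law of the record on $[0,T]$.

**Lemma 5.3** *Let $P_1,P_2\in\mathcal P(\bar\gamma,M)$ satisfy (5.5), and let $T=n\delta$. Suppose that*

$$
\mathrm{KL}(P_0^L\,\|\,P_j^L)+\mathrm{KL}(P_1^T\,\|\,P_j^T)<\ell/8\qquad\text{for }j=1,2.
$$

*Then every $A$-valid calibration satisfies $P_0(\hat\delta>\delta)\ge1/2$.*

*Proof.* Let $F_j=\{\hat\delta\le\delta,\ |\hat f-f^{(j)}(0)|>\kappa h^r/5\}$. These events depend only on the two records on $[0,L]$ and $[0,T]$, and on the randomization. By (5.5) their union is $\{\hat\delta\le\delta\}$.

If the conclusion fails, some $F_j$ has probability at least $1/4$ under $P_0^L\otimes P_1^T$. Its probability under $P_j^L\otimes P_j^T$ is at most $\varepsilon$. By data processing, the divergence is at least $\ell/4-\ln2\ge\ell/8$, a contradiction. ∎

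It will thus be enough to bound the divergences by $C\kappa\ell$.

### 5.3 Proof of Theorem 2.1

Take any $P_0\in\mathcal P(\bar\gamma,M/2)$, with density $f$. Put $\rho=(\ell/L)^{1/\beta}$ and $m=\rho^r$. For $c$ small, $2h\le\rho\le1$. Since $r\le d$, the lengths

$$
\tau_1=(\rho^d/m)^{1/\bar\gamma},\qquad\tau_2=(h^d/m)^{1/\bar\gamma}
$$

are at most $1$, and $m\tau_2=D(m)\ge h^d$. The function

$$
g=\frac{\phi(\cdot/\rho)-\phi(\cdot/h)}{\rho^d-h^d}
$$

is a density bounded by $2\rho^{-d}$. Form $P_1$ by adding the bursts $(g,[0,\tau_1],a_1)$ and then $(\phi_h,[0,\tau_2],a_2)$, where

$$
1-e^{-a_2}=\kappa mh^d,\qquad e^{-a_2}(1-e^{-a_1})=\kappa m(\rho^d-h^d).
$$

By (5.1),

$$
f^{(1)}=(1-\kappa m\rho^d)f+\kappa\rho^r\phi(\cdot/\rho),
$$

so $\|f^{(1)}\|_r\le M/2+C\kappa$. We have $a_1\le2\kappa m\rho^d$. Under both $P_1$ and $P_2$, the parameter of the second layer lies in $[\kappa mh^d,3\kappa mh^d]$. Hence (5.3) is at most $C\kappa$ for each layer, and $P_1,P_2\in\mathcal P(\bar\gamma,M)$ for small $\kappa$.

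The law $P_0$ corresponds to zero intensities. By (5.4),

$$
\mathrm{KL}(P_0^L\|P_j^L)\le(L+1)\Big(\frac{2\kappa m\rho^d}{\tau_1}+\frac{3\kappa mh^d}{\tau_2}\Big)\le5\kappa(L+1)\rho^\beta\le10\kappa\ell .
$$

For $\delta=c_0D(m)$ we have $T=\ell h^{-2r-d}D(m)\ge1$, and

$$
\mathrm{KL}(P_1^T\|P_2^T)\le2T\,\frac{\kappa h^{2r+d}}{m\tau_2}=2\kappa\ell.\tag{5.6}
$$

Lemma 5.3 gives the first assertion. The second follows from (2.1), since $(\ell/L)^{r/\beta}\ge h^r$ for $L\le L_0$, and a learning period shorter than $\ell$ may be extended to $\ell$. ∎

### 5.4 Proof of Theorem 2.2

**The process $P_0$.** Let $q=\lceil h^{-d/\gamma}\rceil$. Let $\Gamma$ contain the interval $[(i-1)/q,i/q)$ with probability $i^{-\gamma}$, independently for $i=1,\dots,q$. In each of the three cases of (1.1),

$$
\tau=E|\Gamma|=q^{-1}\sum_{i\le q}i^{-\gamma}\asymp\delta^*.
$$

If $qu\ge1$, two points $t$ and $t+u$ of $[0,1)$ lie in different intervals, and the second has index at least $qu$. Thus

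$$
\omega(u)\le(qu)^{-\gamma}\le h^du^{-\gamma}.\tag{5.7}
$$

This also holds for $qu<1$, because $\omega\le1$.

Take $f=\phi_{R_0}$, with $R_0$ so large that $\|f\|_r\le M/2$ and $\|f\|_\infty^2\le M/16$. Put $a=\kappa h^d$. For small $\kappa$ and $h$,

$$
g=e^a\big(f-(1-e^{-a})\phi_h\big)
$$

is a density bounded by $2\|f\|_\infty$. Start from the process of Lemma 5.1 with marginal $g$, and add the bursts $(\phi_h,\Gamma,a)$. The resulting law $P_0$ has marginal $f$. By (5.2) and (5.7), $\|f_u\|_\infty\le(M/4+C\kappa)u^{-\gamma}$. Hence $P_0\in\mathcal P(\gamma,M/2)$.

Assume for the next two steps that $\ell\le L\le\ell\sigma^2h^{-2r}$.

**First term.** Take $P_1=P_0$ and $\delta=c_0\delta^*$, so that $L\le T=\ell h^{-2r-d}\delta^*$. By (5.2), (5.5) and (5.7), $P_2\in\mathcal P(\gamma,M)$. By (5.4), the sum of the divergences is at most $4T\kappa h^{2r+d}/\tau\le C\kappa\ell$. Therefore $P_0(\hat\delta>c_0\delta^*)\ge1/2$.

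**Second term.** Let $m=1\wedge\sigma(\ell/L)^{1/2}$, so that $m\ge h^r$. We may assume $D(m)>\delta^*$. Then $m\ge h^d$ and $\tau_2=(h^d/m)^{1/\bar\gamma}\le1$.

To form $P_1$, lower the parameter of the bursts of $P_0$ to $a(1-m/2)$, and then add the bursts $(\phi_h,[0,\tau_2],am/2)$. By (5.1), the marginal density is still exactly $f$. Under $P_1$ and $P_2$, the parameter of the last layer lies in $[\kappa mh^d/2,2\kappa mh^d]$. So both laws belong to $\mathcal P(\bar\gamma,M)$, by (5.3) and (5.5). By (5.4),

$$
\mathrm{KL}(P_0^L\|P_j^L)\le2L\Big(\frac{\kappa m^2h^d}{\tau}+\frac{2\kappa m^2h^d}{D(m)}\Big)\le C\kappa\,\frac{Lm^2}{\sigma^2}\le C\kappa\ell .
$$

For $\delta=c_0D(m)$, the computation (5.6) gives $\mathrm{KL}(P_1^T\|P_2^T)\le4\kappa\ell$. Therefore $P_0(\hat\delta>c_0D(m))\ge1/2$.

**Conclusion.** Return to the original $h$. For some $c_1\in(0,1)$, the first two terms of (2.2) are lower bounds at $P_0$, up to constants, when $L\le c_1T^*$. By Theorem 2.1, so is the third when $r\le d$ and $L\le c_1L_0$. Let $\ell\le L\le c_1(T^*\vee L_0)$.

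If $r\ge d$, then $\beta\le2r$. Hence $L_0\le T^*$ and the third term is at most the second, which settles this case. If $r<d$, two situations remain.

- If $L>c_1L_0$, then $L_0<T^*$. By (2.1), the third term is at most $CD(h^r)\le C\delta^*$.
- If $L>c_1T^*$, then $T^*<L_0$. By (2.1), the first two terms are at most $CD(h^r)$, while the third is at least $D(h^r)$. ∎

### 5.5 Proof of Proposition 3.1

For $\varrho>0$, let $Z_i=\int_{i-1}^i\chi_\varrho(X_t)\,dt$. Then $Z_i\le\varrho^{-d}$ and $\theta:=EZ_i\le C$. We drop the index in expectations.

The first lemma controls truncated variables without the logarithmic loss that mixing alone would cause. It uses Ibragimov's inequality: two variables bounded by $z$, and depending on periods separated by $u$, have covariance at most $4z^2\alpha_X(u)$ in absolute value (see Bosq, 1998).

**Lemma 5.4** *Assume A2.1(i)–(iii) and let $b\ge1$. Let $H_i$ be a fixed function of $(X_{i-1+t})_{0\le t\le1}$ with $|H_i|\le Z_i\wedge b$. Then for all $J\ge1$,*

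$$
\operatorname{Var}\Big(\sum_{i=1}^JH_i\Big)\le CJ\,(1+v+m\ln b),\qquad v=E(Z\wedge b)^2,\quad m=E[Z\mathbf 1_{\{Z>b\}}].
$$

*In particular, the variance is at most $CJ(1+EZ^2)$ whenever $|H_i|\le Z_i$.*

*Proof.* Covariances at lags $j\le2$ are at most $v$. For $j\ge3$ put $z=z_j=e^{j/4M}$, so that $\sum_jz_j^2\alpha_X(j-1)\le C$. Ibragimov's inequality then handles all lags with $z_j\ge b$.

There are at most $4M\ln b$ other lags. For such a lag, let $H_i^z$ and $Z_i^z$ be the variables clipped to $[-z,z]$, and put $e=E(Z-z)_+\le m+v/z$. Since $|H_i^z|\le Z_i^z$ and $|H_i-H_i^z|\le Z_i-Z_i^z$,

$$
|H_0H_j-H_0^zH_j^z|\le Z_0Z_j-Z_0^zZ_j^z .
$$

By A2.1(iii), $EZ_0Z_j\le\theta^2+C\pi(j-1)$. By Ibragimov's inequality, $EZ_0^zZ_j^z\ge(\theta-e)^2-4z^2\alpha_X(j-1)$. Also $|(EH)^2-(EH^z)^2|\le2\theta e$. Comparing with $\operatorname{Cov}(H_0^z,H_j^z)$, we obtain

$$
|\operatorname{Cov}(H_0,H_j)|\le C\pi(j-1)+8z_j^2\alpha_X(j-1)+4\theta(m+v/z_j).
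$$

Summing over $j$ proves the bound. For the last assertion take $b=1\vee\varrho^{-d}$, so that $m=0$. ∎

**Lemma 5.5** *Let $P\in\mathcal P(\bar\gamma,M)$, let $F$ be an event and $m=E[Z\mathbf 1_F]$. Then*

$$
E[Z^2\mathbf 1_F]\le C(m/\varrho^d)^{1-1/\bar\gamma},\qquad m^{1+1/\bar\gamma}\le C\varrho^{-d(1-1/\bar\gamma)}P(F).
$$

*Proof.* We may assume $m>0$. For $\bar\gamma=\infty$ the first bound follows from $Z\le\varrho^{-d}$. Otherwise write $Z^2$ as a double integral over $(s,t)$. The part $|t-s|\le y$ is at most $2y\varrho^{-d}Z$. By A2.1(iv), the rest has expectation at most $Cy^{1-\bar\gamma}$. Take $y=(\varrho^d/m)^{1/\bar\gamma}$. The second bound follows from $m^2\le P(F)E[Z^2\mathbf 1_F]$. ∎

Let $\Omega_\delta=\{\hat\delta_1\le\delta\}$. As this event is nonempty, $\delta\ge h^d$. We first show that

$$
E\Big|\frac1J\int_0^J\big(K_h(X_t)-EK_h(X_0)\big)dt\Big|\le C\Big(\frac{\delta}{Jh^d}\Big)^{1/2}+Ch^r\qquad(J=1,2,\dots).\tag{5.8}
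$$

Since $|K_h|\le C\chi_h$, Lemma 5.4 gives (5.8) as soon as

$$
EY^2\le C\delta/h^d.\tag{5.9}
$$

If $\delta\ge D(1)$, Lemma 5.5 applied to the sure event gives (5.9). So suppose $\delta=D(\mu)$ with $\mu<1$.

**Step 1: truncation.** Put $s=(\delta/h^d)^{1/2}$ if $L\ge L_0$, and $s=(\delta/h^d)^{1/2}\wedge\mu\sqrt N$ if $L<L_0$. Let $b=s\sqrt N$. On $\Omega_\delta$ we have $\hat m\le\mu$ if $L<L_0$, and $1\le\hat s\le s$ in both cases. Hence all the $Y_i$ and $Y_i'$, $i\le N$, are at most $b$ on $\Omega_\delta$.

Let $v,m$ be the quantities of Lemma 5.4 for $Y$, and $w=1+v+m\ln b$. Define $v',m',w'$ likewise for $Y'$. Note that $|G_i|\le CY_i'$, and that $|EG-EY|\le C\rho^r$ by Taylor's formula. Apply Lemma 5.4 and Chebyshev's inequality to the averages of

$$
(Y_i\wedge b)^2/b,\qquad(Y_i'\wedge b)^2/b,\qquad Y_i\mathbf 1_{\{Y_i\le b\}},\qquad G_i\mathbf 1_{\{Y_i'\le b\}} .
$$

For $C$ large, each is within $C\sqrt{w/N}$, respectively $C\sqrt{w'/N}$, of its mean, except with probability less than $1/64$. So all four bounds hold at some outcome in $\Omega_\delta$. At that outcome the truncations have no effect, and

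$$
v\le s^2+Cs\sqrt w,\qquad v'\le s^2+Cs\sqrt{w'},\tag{5.10}
$$

$$
|\bar Y-EY+m|\le C\sqrt{w/N},\qquad|\bar G-EG|\le Cm'+C\sqrt{w'/N}.\tag{5.11}
$$

From (5.10) we deduce

$$
w\le C(s^2+m\ln b),\qquad w'\le C(s^2+m'\ln b).\tag{5.12}
$$

**Step 2: unseen mass at scale $\rho$.** Since $1/N\le C\ell/L\le C\rho^\beta$,

$$
P(Y'>b)\le v'/b^2\le C\rho^\beta(1+m'\ln b).
$$

As $\beta-d(1-1/\bar\gamma)=r(1+1/\bar\gamma)$, Lemma 5.5 gives

$$
m'\le C\rho^r(1+m'\ln b).
$$

If $m'>0$, then $b<(2\rho)^{-d}$, so $\ln b\le d\ln(1/\rho)$. Inserting $m'\le C$ in the right-hand side shows that $m'\ln b\le C\rho^r(1+\ln(1/\rho))^2\le C$. Therefore

$$
m'\le C\rho^r,\qquad w'\le Cs^2.\tag{5.13}
$$

Suppose $L\ge L_0$. Then $\rho=h$, and $H_i=\int_{i-1}^iK_h(X_t)dt$ satisfies $|H_i|\le CY_i'$. Apply Lemma 5.4 to $H_i\mathbf 1_{\{Y_i'\le b\}}$. The remaining part has absolute mean at most $Cm'$. With (5.13), this proves (5.8).

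**Step 3: unseen mass at scale $h$.** Suppose $L<L_0$. At the outcome chosen in Step 1, each of $\rho^r$, $s/\sqrt N$ and $|\bar G-\bar Y|$ is at most $\mu$. By (5.11) and (5.13),

$$
m\le|EY-EG|+|EG-\bar G|+|\bar G-\bar Y|+|\bar Y-EY+m|\le C\mu+C\sqrt{w/N}.
$$

Since $(\ln b)/N\le b/N\le\mu$, (5.12) gives $w/N\le C(\mu^2+m\mu)$. It follows that $m\le C\mu$. By Lemma 5.5,

$$
m\ln b\le mb\le E[Y^2\mathbf 1_{\{Y>b\}}]\le CD(\mu)/h^d=C\delta/h^d .
$$

Together with (5.12), this proves (5.9), hence (5.8).

**Step 4: sampling.** Put $\xi_t=K_h(X_t')$ and $T=n'U_1\delta$. We have $n'h^d\ge ch^{-2r}$, so $T\ge ch^{-2r}$. Condition on $U_1$ and apply (5.8) with $J=\lfloor T\rfloor$. The interval $[J,T]$ contributes at most $C/T$, and the bias is at most $Ch^r$. Thus

$$
E\Big|\frac1T\int_0^T\xi_t\,dt-f(0)\Big|\le Ch^r.
$$

The process $\xi$ is bounded, stationary and measurable, hence continuous in mean square. Let $\nu$ be the spectral measure of $u\mapsto E\xi_0\xi_u$. Its mass is $E\xi_0^2\le Ch^{-d}$. With $\Psi(y)=|n'^{-1}\sum_{j<n'}e^{ijy}|^2$,

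$$
E\Big(\hat f_1(\delta)-\frac1T\int_0^T\xi_t\,dt\Big)^2=\int E\Big[\Psi(xU_1\delta)\,\Big|1-\int_0^1e^{ixU_1\delta t}dt\Big|^2\Big]\nu(dx).
$$

If $|x|\delta\le1$, the inner expectation is at most $C/n'^2$, because $y^2\Psi(y)\le C/n'^2$ for $|y|\le1$. If $|x|\delta>1$, it is at most $4E\Psi(xU_1\delta)\le C/n'$, because $\Psi$ is periodic with mean $1/n'$. The integral is therefore at most $C/(n'h^d)\le Ch^{2r}$. ∎

### 5.6 Proof of Theorem 3.1 and Corollary 3.1

Consider $k$ events of probability at most $1/16$. Suppose that the $j$-th depends only on $U_j$ and on the path in the $j$-th of $k$ windows, separated by gaps of length $y$. Any $(k+1)/2$ of them occur together with probability at most $16^{-k/2}+k\alpha_X(y)$. So a majority occurs with probability at most

$$
2^{-k}+k2^k\alpha_X(y)\le\varepsilon/2,\tag{5.14}
$$

provided $y\ge Ck$. This condition holds for $y=N$ when $L\ge C_1\ell^2$. It holds for $y=n'\delta$ when $\delta\ge h^d$ and $n\ge n_0$.

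**Validity.** Let $\delta_P=\min\{\delta:P(\hat\delta_1\le\delta)\ge1/16\}$. Then $P(\hat\delta_1<\delta_P)\le1/16$, and (5.14) gives $P(\hat\delta<\delta_P)\le\varepsilon/2$.

For every $\delta\ge\delta_P$, Proposition 3.1 and Markov's inequality give $P(|\hat f_j(\delta)-f(0)|>Ah^r)\le1/16$, with $A=16C$. The future run is independent of $\hat\delta$, so a second use of (5.14) proves validity.

**Size of the step.** For $P\in\mathcal P(\gamma,M)$ and $\varrho\ge h$,

$$
EZ^2\le C\int_0^1(h^{-d}\wedge u^{-\gamma})\,du\le C\sigma^2 .
$$

Hence $E\hat s^2\le C\sigma^2$, and Lemma 5.4 gives $E\hat m\le C(\rho^r+\sigma/\sqrt N)$. Since $D$ is concave and nondecreasing, $E\hat\delta_1\le C\Delta(L)$. Markov's inequality and (5.14) complete the proof of the theorem.

**The corollary.** Here $D(m)=m\wedge1$ and $\beta=r+d$.

If $\delta^*\le h^r$, then $L^*=L_0$ and $\Delta(L^*)=\delta^*$. For $\ell\le L<L^*$ we have $\Delta(L)\ge\delta^*(L^*/L)^{r/\beta}$.

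If $\delta^*>h^r$, then $\ell/L^*=h^d\delta^*$. So $\sigma(\ell/L^*)^{1/2}=\delta^*$ and $(\ell/L^*)^{r/\beta}\le\delta^*$, whence $\Delta(L^*)=\delta^*$. For $L<L^*$ we have $\Delta(L)\ge1\wedge\delta^*(L^*/L)^{1/2}$.

In both cases $\ell h^{-d}\le L^*\le L_0$. Since $\Delta$ is nonincreasing, Theorem 3.1 gives (a). Theorem 2.2, applied with $L\vee\ell$, gives (b). ∎

### 5.7 Proof of Theorem 4.1 and Corollary 4.1

Let $X^{(0)}$ be the process of Lemma 5.1 with marginal $\phi$. Suppose that $X^{(j-1)}\in\mathcal Q(\gamma)$ has been built, with density $f^{(j-1)}$. By hypothesis, there is $A_j\ge j$ such that, under this process and for all large $n$,

$$
P\big(S_n\le t_n,\ |\hat f_n-f^{(j-1)}(0)|\le A_jh_n^r\big)\ge1-2^{-j}.\tag{5.15}
$$

Define $\varrho$ by $2^{-j}\varrho^r=8A_jh_n^r$. Form $X^{(j)}$ by adding the bursts

$$
\big(\phi_\varrho,\ [0,\varrho^{(d-r)/\bar\gamma}],\ 2^{-j}\varrho^{r+d}\big),
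$$

with $\eta=2^{-j}$. Their intensity is $\lambda_j=2^{-j}\varrho^\beta$, so $\lambda_j(1+t_n)\to0$ as $n\to\infty$. We may therefore fix $n=n_j>n_{j-1}$ so that (5.15) holds, $\varrho\le1$, and

$$
\lambda_j\big(1+\max_{i\le j}t_{n_i}\big)\le2^{-j},\qquad f^{(j)}(0)-f^{(j-1)}(0)\ge4A_jh_{n_j}^r .
$$

By (5.2) and $\omega\le1$, the process $X^{(j)}$ still belongs to $\mathcal Q(\gamma)$, so the induction continues.

By (5.1), the norms $\|f^{(j)}\|_r$ are bounded and $\|f^{(j)}-f^{(j-1)}\|_r\le C2^{-j}$. By (5.3), the constant in A2.1(iv) for the exponent $\bar\gamma$ increases by at most $C2^{-j}$ at stage $j$. So all the $X^{(j)}$ lie in a single class $\mathcal P(\bar\gamma,M')$.

Since $\sum_j\lambda_j<\infty$, the sequence $X^{(j)}$ is almost surely eventually constant on each bounded interval. Its limit $X$ is stationary and measurable. The laws on bounded intervals converge in total variation, so the mixing and density bounds pass to the limit. Thus $X\in\mathcal P(\bar\gamma,M')$, with density $f=\lim f^{(j)}$, and $f(0)\ge f^{(j)}(0)$ for all $j$.

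On $[0,t_{n_j}]$, the processes $X$ and $X^{(j-1)}$ coincide except with probability at most $\sum_{i\ge j}2^{-i}=2^{1-j}$. The same holds for the independent copies. With (5.15) we obtain, under the law of $X$,

$$
P\big(|\hat f_{n_j}-f(0)|\ge3jh_{n_j}^r\big)\ge1-5\cdot2^{-j}.
$$

The Borel–Cantelli lemma proves the theorem.

For the corollary, suppose first that $r<d/\max(1,\gamma)$. Choose a finite $\bar\gamma>\max(1,\gamma)$ with

$$
(d-r)/\bar\gamma<d/\max(1,\gamma)-r.
$$

Then $t_n=n\delta^*(\gamma)\ln n=o(h_n^{-\beta})$. Properties (a) and (b) would imply the hypotheses of Theorem 4.1, whose conclusion contradicts (a).

Suppose now that $r\ge d/\max(1,\gamma)$. Use the procedure of Section 3 with $\bar\gamma=\infty$, $\varepsilon=n^{-2}$ and $L=L_0$. Here $L_0\asymp nh_n^r=O(n\delta^*(\gamma))$. The procedure does not depend on $M$ or $\pi$, so Theorem 3.1 and the Borel–Cantelli lemma give (a) and (b). ∎
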